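# A short proof of asymptotic optimality for bandit problems with arbitrary side observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a two-armed bandit problem with side observations, the player sees a signal before each pull. For finite models and evenly distributed signals, Wang, Kulkarni and Poor gave a composite rule whose expected number of inferior pulls is bounded when the better arm depends on the signal, and meets a $\log t$ lower bound otherwise. We prove their theorem, for their rule and under their hypotheses, by a single waiting-time argument. The theorem takes certain constituent rules as given, so we also construct a three-line rule that needs none. Its analysis rests on one supermartingale, and it attains the optimal constant with no assumption on the value of a game. This second proof also repairs the existence statement drawn from the theorem: the constituents cannot have the required properties at all configurations at once, and the game condition has to be amended.

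*Keywords:* Two-armed bandit; Side information; Regret; Allocation rule; Likelihood ratio; Evenly distributed

## 1. Introduction

A player faces two slot machines, governed by an unknown pair of parameters $C_0=(\theta_1,\theta_2)$. At time $t$ the player observes a signal $X_t$, pulls an arm $\phi_t\in\{1,2\}$, and collects a reward with conditional mean $\mu_{\theta_{\phi_t}}(X_t)$. Performance is measured by the inferior sampling time

$$T_{\inf}(t)=\sum_{\tau=1}^t 1\Big\{\mu_{\theta_{\phi_\tau}}(X_\tau)<\max_i\mu_{\theta_i}(X_\tau)\Big\}.$$

### 1.1. Uniformly good rules and side information

A rule is *uniformly good* if $\mathsf E_C\{T_{\inf}(t)\}=o(t^\alpha)$ for every configuration $C$ and every $\alpha>0$. Without signals, such rules generally need order $\log t$ inferior pulls, as Lai and Robbins [9] showed. Side observations, introduced by Woodroofe [16], can remove this cost. Call $C_0$ *implicitly revealing* if each arm is the preferred one for some value of the signal. Optimal play then samples both arms, so learning is free.

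Wang, Kulkarni and Poor treated i.i.d. signals in [15] and general signals in [14]. The main result of the latter paper, its Theorem 6.2, says that a rule assembled from "tight" constituent rules satisfies

$$
\begin{aligned}
&\sup_t\ \mathsf E_{C_0}\{T_{\inf}(t)\}<\infty &&\text{if $C_0$ is implicitly revealing,}\\
&\limsup_{t\to\infty}\frac{\mathsf E_{C_0}\{T_{\inf}(t)\}}{\log t}\le\frac1{K_{C_0}} &&\text{otherwise,}
\end{aligned}\tag{1.1}
$$

where $K_{C_0}$, defined in Section 2.3, is the constant in their lower bound. The proof in [14, Appendices C and D] constructs five families of stopping-time pairs and analyzes each one separately. We know of no other proof.

### 1.2. Results

Theorem 3.1 below is [14, Theorem 6.2]. Its proof, in Appendix A, comes down to one observation: while the estimates that matter are wrong, the rule cannot see every signal value twice without updating a wrong estimate.

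That theorem assumes that the constituents are supplied. Theorem 4.2 builds a rule from scratch instead, with a proof (Appendix C) that uses no result from bandit theory. Theorem 4.1 shows that its constant is the best possible. The three proofs are independent of one another.

### 1.3. Earlier work

Appendix A shares with [14] the Wald-type step of multiplying an expected number of intervals by a bound on their expected lengths. The saving comes from finding a single family of intervals that serves for every case.

The ingredients of our second rule are classical.

- Choosing a randomized maximin experiment at the maximum likelihood estimate is due to Chernoff [2].
- Testing the estimate against the parameters that would change the optimal action, and the form of the resulting constant, are due to Agrawal, Teneketzis and Anantharam [1] and Graves and Lai [4].
- A likelihood threshold of order $t\log^2t$ is used in [15].
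- Rounds in which each candidate arm is sampled once appear in [6,11].
- Fractional moments of likelihood ratios are used for the same purpose by Dong and Ma [3].

The closest general results are [3] and the work of Jun and Zhang [7]. The three-stage algorithm of [3] attains the exact constant, but its guarantee is $o(\log t)$ when that constant vanishes. The algorithm of [7] has bounded regret in such cases, and is otherwise optimal up to a constant factor. Neither treats dependent signals. For bounded regret in structured and contextual models see also [5,10,11], and for the success of myopic play see [8,12]. Our analysis is short because each round waits for the signals it wants, and because a parameter has to be estimated correctly only in the rounds that sample its arm.

Section 2 fixes the model. Section 3 treats the composite rule, and Section 4 the rule without constituents. Section 5 examines the hypotheses of [14], and Section 6 concludes. The proofs are in the appendices.

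## 2. Formulations

### 2.1. Side information

The signals take values in $\mathbf X$, and their law does not depend on $C_0\in\boldsymbol\Theta^2$. Given the whole signal sequence, the rewards are independent, and arm $i$ at time $t$ has law $F_{\theta_i}(\cdot|X_t)$. The family $\{F_\theta(\cdot|x)\}$ is known. Its means are $\mu_\theta(x)$ and its Kullback–Leibler numbers are $I(\theta,\theta'|x)$. We keep the labels of [14] and assume throughout:

- **R1, A1:** $\mathbf X$ and $\boldsymbol\Theta$ are finite.
- **R2:** $0<I(\theta,\theta'|x)<\infty$ for all $x$ and all $\theta\ne\theta'$.

Let $M_C(x)$ be the arm with the larger mean at $x$ under $C$, with ties broken in any fixed way. Thus $C$ is implicitly revealing when $M_C$ takes both values. Let $T_i(t)$ count the pulls of arm $i$ through time $t$. Let $\mathcal F_t$ be the history through time $t$, including any randomization used by the rule.

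A reward of arm $i$ at signal $x$, if selected before it is seen, has conditional law $F_{\theta_i}(\cdot|x)$. As usual, the rewards so selected for the various pairs $(i,x)$ can therefore be realized as initial segments of independent i.i.d. sequences.

### 2.2. Even distribution

Let $H_T(x)=\inf\{l>0:X_{T+l}=x\}$. Our last standing assumption is the one called uniformly strongly even distribution in $L^1$ in [14].

- **A2:** There is $B<\infty$ such that $\mathsf E\{H_T(x)\mid T\}\le B$ for every $x$ and every finite stopping time $T$ of the signals.

We allow $T=0$, which at worst increases $B$ by one. A2 implies that, for every $(\mathcal F_t)$-stopping time $T$,

$$\mathsf E\{H_T(x)\mid\mathcal F_T\}\le B\quad\text{on }\{T<\infty\}.\tag{2.1}$$

Indeed, for an event $D$ determined by $X_1,\dots,X_t$, apply A2 to the time that equals $t$ on $D$ and $t+1$ elsewhere. This gives $\mathsf E\{H_t(x)\mid X_1,\dots,X_t\}\le B$. Given $X_1,\dots,X_t$, the future signals are independent of $\mathcal F_t$, so (2.1) holds for constant $T$. Splitting according to the value of $T$ gives the general case.

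### 2.3. Information constants

Suppose $C=(\theta_1,\theta_2)$ has $M_C\equiv2$. If $M_C\equiv1$, exchange the arms in what follows. The *competitors* of $C$ are the parameters in

$$\mathbf A_C=\{\theta:\mu_\theta(x)>\mu_{\theta_2}(x)\text{ for some }x\}.$$

Note that $\theta_1\notin\mathbf A_C$. With $\min\emptyset=\infty$ and $1/\infty=0$, put

$$K_C=\min_{\theta\in\mathbf A_C}\max_xI(\theta_1,\theta|x),\qquad
K_C(x)=\min_{\theta:\,\mu_\theta(x)>\mu_{\theta_2}(x)}I(\theta_1,\theta|x).$$

The game assumption of [14], which we impose only where stated, is the following.

- **A4:** $K_C=\max_xK_C(x)$ for every $C$ that is not implicitly revealing.

## 3. The composite rule

### 3.1. Formulation

Each $x$ defines a traditional bandit $\mathsf B_x$ with reward laws $F_{\theta_i}(\cdot|x)$. For each $x$ we are given a constituent rule $\phi_x$ for $\mathsf B_x$, which maintains an estimate $\hat C_x$ of $C_0$. We are also given an auxiliary estimate $\ddot C=(\ddot\theta_1,\ddot\theta_2)$. An undefined estimate counts as wrong.

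**Definition 3.1.** The constituent $\phi_x$ is *tight at* $C_0$ if, when run on $\mathsf B_x$ under $C_0$, it has the following two properties.

- **P1:** The expected number of steps after which $\hat C_x$ is wrong is finite.
- **P2:** In the first $t$ steps, the expected number of inferior pulls made while $\hat C_x=C_0$ is at most $(1/K_{C_0}(x)+o(1))\log t$.

The estimate $\ddot C$ is *good* if the following holds for some $a,b>0$.

- **P3:** For each $i$ and $n$, the probability that $\ddot\theta_i$ receives an $n$th sample and is then wrong is at most $ae^{-bn}$.

These are the requirements of [14, Definitions 5.2 and 6.2], as they are used there, except that we ask for tightness only at the true configuration.

At a time when $X_t=x$, the composite rule takes one of two actions.

- In a *call*, $\phi_x$ chooses the arm, and the reward updates $\hat C_x$ only.
- In a *myopic pull* based on $\hat C$, arm $i=M_{\hat C}(x)$ is pulled, and the reward updates $\ddot\theta_i$ only.

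Fix a maximizer $x^*(C)$ of $K_C(x)$ for each $C$ that is not implicitly revealing.

**Algorithm 1** (the decision at time $t$; this is [14, Algorithm 4]). Let $\hat C$ denote the common value of the estimates $\hat C_x$, when they have one.

1. If they have no common value, call.
2. If $\hat C$ is not implicitly revealing, call when $X_t=x^*(\hat C)$, and pull myopically otherwise.
3. If $\hat C$ is implicitly revealing and $\ddot C\ne\hat C$, alternate between calls and myopic pulls, keeping a separate counter for each triple $(X_t,\hat C,\ddot C)$.
4. If $\hat C$ is implicitly revealing and $\ddot C=\hat C$, pull myopically.

### 3.2. Asymptotic optimality

**Theorem 3.1** (Wang, Kulkarni and Poor). *Assume R1, R2, A1, A2 and A4. If the constituents are tight at $C_0$ and $\ddot C$ is good, then Algorithm 1 satisfies (1.1).*

The "mixed condition" of [14], that both kinds of configuration occur, is not needed. In particular the theorem contains [14, Theorem 5.2], where only lines 1 and 2 arise.

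The idea is to charge all the time spent with wrong estimates to the updates that involve a wrong value. These updates are finite in expected number, and by (2.1) each is charged a bounded expected time. Appendix A gives the proof.

## 4. A rule without constituents

For $C=(\theta_1,\theta_2)$ with $M_C\equiv2$, define

$$V_C=\max_w\ \min_{\theta\in\mathbf A_C}\ \sum_xw(x)I(\theta_1,\theta|x),$$

where $w$ ranges over the probability distributions on $\mathbf X$. Fix a maximizer $w_C$. Clearly

$$\max_x\min_{\theta\in\mathbf A_C}I(\theta_1,\theta|x)\le V_C\le K_C.\tag{4.1}$$

### 4.1. Lower bound

**Theorem 4.1.** *Assume R1, R2, A1 and A2, and suppose that under $C_0$ the same arm is strictly better at every $x$. Every uniformly good rule satisfies, for $0<\varepsilon<1$,*

$$\lim_{t\to\infty}\mathsf P_{C_0}\Big(T_{\inf}(t)\ge\frac{(1-\varepsilon)\log t}{V_{C_0}}\Big)=1,
\qquad\text{and hence}\qquad
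\liminf_{t\to\infty}\frac{\mathsf E_{C_0}\{T_{\inf}(t)\}}{\log t}\ge\frac1{V_{C_0}}.$$

This is the bound of [1,4] in the present setting. Appendix B proves it by the change of measure of [9].

### 4.2. Scheme achieving the lower bound

The rule proceeds in rounds, holding an estimate $\hat C$ fixed during each. To *probe arm $i$ at $x$* means to play $M_{\hat C}(X_t)$ until the signal $x$ next appears, and at that instant to pull arm $i$ and record the reward. No other rewards are recorded.

Let $L_i(\theta)$ be the likelihood under $\theta$ of the recorded rewards of arm $i$; initially it equals 1. Put $g(n)=n\log^2(n+2)$, so that $g\ge1$ and $\sum_n1/g(n)<\infty$.

**Algorithm 2** (round $n=1,2,\dots$).

1. Choose $\hat\theta_i$ to maximize $L_i$, and set $\hat C=(\hat\theta_1,\hat\theta_2)$. Declare $\theta$ *plausible for arm $i$* if $L_i(\theta)\ge L_i(\hat\theta_i)/g(n)$.
2. Probe each arm $i$ in the range of $M_{\hat C}$ once, at some $x$ with $M_{\hat C}(x)=i$.
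3. If an arm $i$ remains, and some $\theta\in\mathbf A_{\hat C}$ is plausible for it, draw $x$ from $w_{\hat C}$ and probe arm $i$ at $x$.

The choices in lines 1 and 2 are made in any fixed way.

**Theorem 4.2** (Asymptotic optimality). *Assume R1, R2, A1 and A2. For every $C_0$, Algorithm 2 satisfies (1.1) with $V_{C_0}$ in place of $K_{C_0}$.*

An arm cannot be probed often while its estimate is wrong. An arm that is not probed may be estimated wrongly for a long time, but this is harmless, since none of its plausible parameters would make it worth pulling. What remains is the cost of line 3 when the estimate is correct. Appendix C bounds the first and last of these quantities by the same lemma.

The saddle-point assumption of [15, Section VII] reads as follows.

- **A4′:** The two ends of (4.1) are equal for every $C$ that is not implicitly revealing.

**Corollary 4.3.** *Under A4′, Algorithm 2 satisfies (1.1) for every $C_0$, and it can be taken to be deterministic.*

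**Proof.** By (4.1), $V_C=K_C$ and $w_C$ can be taken to be a point mass. ∎

## 5. A note on the hypotheses

Theorem 3.1 is correct as an implication. In [14, Table 1] it is also read as asserting that a single rule satisfies (1.1) for all $C_0$. There are two obstacles to that reading. The first is that the constituents are not available.

**Proposition 5.1.** *If the means $\mu_\theta(x)$, $\theta\in\boldsymbol\Theta$, are not all equal, then no rule for $\mathsf B_x$ is tight at every configuration.*

The reason is that P1 requires the inferior arm to be identified exactly, while P2 allows only enough pulls to exclude the competitors. The proof is in Appendix B. The proposition concerns the definition of tightness, and does not affect the optimality theorem of [1].

The second obstacle is that A4 differs from A4′. The constant $K_C(x)$ ignores the competitors that win only at signals other than $x$.

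**Example.** Let the signals alternate between two values, and let the rewards be Gaussian with variance 1. Identify each parameter with its pair of means, and take

$$\boldsymbol\Theta=\{(0,0),\ (1,1),\ (3,-1),\ (-1,3),\ (5,5)\}.$$

For a configuration containing $(5,5)$, both sides of A4 are infinite. Up to order, the only other configuration with distinct arms that is not implicitly revealing is $C_0=((0,0),(1,1))$. Its three competitors have information vectors

$$(9/2,\,1/2),\qquad(1/2,\,9/2),\qquad(25/2,\,25/2).$$

Hence $K_{C_0}=K_{C_0}(x)=9/2$ for both $x$, and A4 holds. It also holds for identical arms, where both sides equal $1/2,2,2,2,\infty$ in the order listed.

However, $V_{C_0}=5/2$. A rule satisfying (1.1) at all configurations would be uniformly good and would have constant at most $2/9$ at $C_0$. Theorem 4.1 requires at least $2/5$, so no such rule exists.

Thus the existence statement is false under A4 as printed, and true under A4′ by Corollary 4.3. Nothing attainable is lost by using Algorithm 2. If any uniformly good rule satisfies (1.1) at a configuration covered by Theorem 4.1, then $V_{C_0}=K_{C_0}$, so Algorithm 2 satisfies (1.1) there too.

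**Table 1.** Upper bounds on $\mathsf E_{C_0}\{T_{\inf}(t)\}$ under R1, R2, A1 and A2.

| Rule | Further hypotheses | $C_0$ implicitly revealing | Other $C_0$ |
|---|---|---|---|
| Algorithm 1 | A4, tightness at $C_0$, good $\ddot C$ | $O(1)$ | $(1/K_{C_0}+o(1))\log t$ |
| Algorithm 2 | none | $O(1)$ | $(1/V_{C_0}+o(1))\log t$ |
| Algorithm 2 | A4′ | $O(1)$ | $(1/K_{C_0}+o(1))\log t$ |

## 6. Conclusions

Even distribution enters both achievability proofs in one way only: waiting for a chosen signal takes bounded expected time. Once the instants or rounds that involve a wrong estimate have been counted, this fact converts the count into a bound on inferior pulls. It yields the theorem of [14] directly. Combined with a likelihood-ratio test, it also yields an optimal rule that needs neither constituents nor a saddle point.

## Appendix A. Proof of Theorem 3.1

The *state* is the list of current values of the estimates $\hat C_x$ ($x\in\mathbf X$), $\ddot\theta_1$ and $\ddot\theta_2$. Call it *settled* if every $\hat C_x$ equals $C_0$ and, in case $C_0$ is implicitly revealing, $\ddot C=C_0$ as well.

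Each time instant updates exactly one estimate. Call the instant *critical* if that estimate is wrong just before or just after the update. The state can change only at critical instants.

**Argument 1.** *The number $N$ of critical instants has finite mean.*

**Proof.** For each estimate, list its initial value and its value after each update. Every wrong entry accounts for at most two critical instants. By Section 2.1, the calls to $\phi_x$ form an initial segment of a run on $\mathsf B_x$. So P1 and P3 show that the expected number of wrong entries is finite. ∎

**Argument 2.** *Starting from an unsettled state, a critical instant occurs by the time every $x$ has appeared twice.*

**Proof.** Otherwise the state is constant over this stretch, one line of Algorithm 1 applies throughout, and no wrong estimate is updated. But each line updates a wrong estimate.

1. Some $\hat C_x$ is wrong, and every $\hat C_x$ is updated.
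2. Since the state is unsettled, $\hat C\ne C_0$. The estimate $\hat C_{x^*(\hat C)}=\hat C$ is updated.
3. One of $\hat C$ and $\ddot C$ is wrong. Each $x$ produces both a call and a myopic pull, and $M_{\hat C}$ takes both values, so every estimate is updated.
4. Since the state is unsettled, $\ddot C\ne C_0$. As $M_{\hat C}$ takes both values, both $\ddot\theta_1$ and $\ddot\theta_2$ are updated. ∎

**Proof of the theorem.** Let $\sigma_0=0$, and let $\sigma_k$ be the $k$th critical instant, or $\infty$ if there is none. These are stopping times. The decisions at times $\sigma_k<t\le\sigma_{k+1}$ are all made in the state left at time $\sigma_k$. If that state is unsettled, Argument 2 and $2|\mathbf X|$ applications of (2.1) give

$$\mathsf E\{\sigma_{k+1}-\sigma_k\mid\mathcal F_{\sigma_k}\}\le2|\mathbf X|B.$$

The expected number of decisions made in unsettled states is therefore at most

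$$2|\mathbf X|B\sum_{k\ge0}\mathsf P(\sigma_k<\infty)=2|\mathbf X|B\,(1+\mathsf E\{N\})<\infty.$$

Now consider settled states. If $C_0$ is implicitly revealing, line 4 applies and no pull is inferior. Otherwise line 2 applies, and every inferior pull is made by $\phi_{x^*(C_0)}$ while its estimate is correct. This constituent is called at most $t$ times by time $t$. By P2, the expected number of such pulls is at most $(1/K_{C_0}(x^*(C_0))+o(1))\log t$. By A4, $K_{C_0}(x^*(C_0))=K_{C_0}$. ∎

## Appendix B. Proofs of Theorem 4.1 and Proposition 5.1

**Lemma B.1.** *Fix a rule, a nonempty set $\mathbf A\subseteq\boldsymbol\Theta\setminus\{\theta_1\}$ and $0<\varepsilon<1$. Put $V=\max_w\min_{\theta\in\mathbf A}\sum_xw(x)I(\theta_1,\theta|x)$. Let $\mathcal E_t\in\mathcal F_t$ be events such that*

- *$T_1(t)\le(1-\varepsilon)(\log t)/V$ on $\mathcal E_t$, and*
- *$\mathsf P_{(\theta,\theta_2)}(\mathcal E_t)=o(t^{\alpha-1})$ for all $\theta\in\mathbf A$ and $\alpha>0$.*

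*Then $\mathsf P_{C_0}(\mathcal E_t)\to0$.*

**Proof.** Let $Z_t(\theta)$ be the log-likelihood ratio of $\mathsf P_{C_0}$ to $\mathsf P_{(\theta,\theta_2)}$ on $\mathcal F_t$. Only the rewards of arm 1 contribute to it. Let $n_x(t)$ count the pulls of arm 1 at $x$. Under $C_0$, the strong law of large numbers gives an almost surely finite $\xi$ such that

$$Z_t(\theta)\le\sum_xn_x(t)\big(I(\theta_1,\theta|x)+\varepsilon V\big)+\xi\quad\text{for all $t$ and all }\theta\in\mathbf A.$$

By the definition of $V$, on $\mathcal E_t$ we have

$$\min_{\theta\in\mathbf A}Z_t(\theta)\le(1+\varepsilon)V\,T_1(t)+\xi\le(1-\varepsilon^2)\log t+\xi.$$

Changing measure on each event $\mathcal E_t\cap\{Z_t(\theta)\le(1-\varepsilon^2/2)\log t\}$ yields

$$\mathsf P_{C_0}(\mathcal E_t)\le\mathsf P_{C_0}\big(\xi>\tfrac12\varepsilon^2\log t\big)+t^{1-\varepsilon^2/2}\sum_{\theta\in\mathbf A}\mathsf P_{(\theta,\theta_2)}(\mathcal E_t)\to0.\qquad∎$$

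**Proof of Theorem 4.1.** We may assume that $M_{C_0}\equiv2$ and $\mathbf A_{C_0}\ne\emptyset$. Let $\mathcal G_t$ be the event that every $x$ appears at least $t/\log t$ times by time $t$. By (2.1), the time of the $m$th appearance of $x$ has mean at most $mB$. Markov's inequality gives $\mathsf P(\mathcal G_t)\to1$.

Put $\mathcal E_t=\mathcal G_t\cap\{T_1(t)\le(1-\varepsilon)(\log t)/V_{C_0}\}$. Under $(\theta,\theta_2)$ with $\theta\in\mathbf A_{C_0}$, arm 2 is inferior at some $x$, so $T_{\inf}(t)\ge t/\log t-O(\log t)$ on $\mathcal E_t$. Uniform goodness and Markov's inequality now verify the second hypothesis of Lemma B.1. Hence $\mathsf P_{C_0}(\mathcal E_t)\to0$. Since $T_{\inf}=T_1$ under $C_0$, the theorem follows. ∎

**Proof of Proposition 5.1.** Suppose there is such a rule, and regard $\mathsf B_x$ as a problem with a single signal value. Choose $C_0=(\theta_1,\theta_2)$ with $\mu_{\theta_1}(x)<\mu_{\theta_2}(x)=\max_\theta\mu_\theta(x)$. Then $K_{C_0}(x)=\infty$, so P1 and P2 give $\mathsf E_{C_0}\{T_1(t)\}=o(\log t)$.

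Take any $\theta\ne\theta_1$. Let $\mathcal E_t$ be the event that $T_1(t)\le(\log t)/(2I(\theta_1,\theta|x))$ and that $\hat C_x=C_0$ after at least half of the first $t$ steps. By Markov's inequality and P1, $\mathsf P_{C_0}(\mathcal E_t)\to1$. By P1 at $(\theta,\theta_2)$, we have $\mathsf P_{(\theta,\theta_2)}(\mathcal E_t)=O(1/t)$. This contradicts Lemma B.1 with $\mathbf A=\{\theta\}$ and $\varepsilon=1/2$. ∎

## Appendix C. Proof of Theorem 4.2

We work under $C_0$. A round consists of one or two probes. It therefore lasts at least one instant and, by (2.1), has expected length at most $2B$ given the history at its start. That history also determines which arms the round will probe.

Fix an arm $i$, and let $R_n(\theta)$ be the value of $L_i(\theta)/L_i(\theta_i)$ after round $n$. A probe of arm $i$ at $x$ multiplies this ratio by $u=\mathrm dF_\theta(\cdot|x)/\mathrm dF_{\theta_i}(\cdot|x)$, evaluated at the reward. By R2, $u$ is positive and has mean 1. Hence $\mathsf E\{R_n(\theta)\}=1$. For $0<s<1$, put

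$$D_s(\theta|x)=\int\frac{1-u^s}{s}\,\mathrm dF_{\theta_i}(\cdot|x).$$

As $s$ decreases from 1 to 0, the integrand increases from $1-u$ to $-\log u$, strictly where $u\ne1$. So for $\theta\ne\theta_i$, by monotone convergence,

$$0<D_s(\theta|x)\uparrow I(\theta_i,\theta|x)\quad\text{as }s\downarrow0.\tag{C.1}$$

We use Ville's inequality [13]: a nonnegative supermartingale $(W_n)$ satisfies $\mathsf P(\sup_nW_n\ge c)\le\mathsf E\{W_0\}/c$ for every $c>0$.

**Lemma C.1.** *Let $\mathbf A\subseteq\boldsymbol\Theta$, $0<s<1$, $d>0$ and $h\ge1$. Mark some rounds, each on the basis of the history at its start. Suppose that in every marked round $n$,*

- *$R_{n-1}(\theta)\ge1/h$ for some $\theta\in\mathbf A$, and*
- *arm $i$ is probed at a signal whose conditional law $w$, given that history, satisfies $\sum_xw(x)D_s(\theta|x)\ge d$ for all $\theta\in\mathbf A$.*

*Then the expected number of marked rounds is at most*

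$$1+\frac{\log h}{d}+\frac{1+\log|\boldsymbol\Theta|}{sd}.$$

**Proof.** Let $N_n$ count the marked rounds among the first $n$. A probe of arm $i$ at $x$ multiplies $R(\theta)^s$ by a factor with conditional mean $1-sD_s(\theta|x)\le1$. In a marked round and for $\theta\in\mathbf A$, the average of this mean over $x$ is at most $1-sd\le e^{-sd}$. Hence

$$W_n=e^{sdN_n}\sum_{\theta\in\mathbf A}R_n(\theta)^s$$

is a nonnegative supermartingale with $W_0\le|\boldsymbol\Theta|$. If there is a $(k+1)$st marked round, then $W\ge e^{sdk}h^{-s}$ at its start. By Ville's inequality,

$$\mathsf P(N_\infty>k)\le\min\{1,\ |\boldsymbol\Theta|h^se^{-sdk}\}.$$

The sum of the right-hand side over $k\ge0$ is at most 1 plus its integral over $[0,\infty)$, which is the stated bound. ∎

Call a round *bad* if, for some $i$, either arm $i$ is probed while $\hat\theta_i\ne\theta_i$, or $\theta_i$ is not plausible for arm $i$.

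**Argument 1.** *The total length of the bad rounds has finite mean.*

**Proof.** Fix $i$, and mark the rounds that probe arm $i$ while $\hat\theta_i\ne\theta_i$. In such a round $R_{n-1}(\hat\theta_i)\ge1$. Apply Lemma C.1 with

$$\mathbf A=\boldsymbol\Theta\setminus\{\theta_i\},\qquad h=1,\qquad s=\tfrac12,\qquad d=\min_{\theta\in\mathbf A,\,x}D_{1/2}(\theta|x)>0.$$

It shows that these rounds are finite in expected number.

If $\theta_i$ is not plausible in round $n$, then $\sum_\theta R_{n-1}(\theta)>g(n)$. By Markov's inequality this has probability at most $|\boldsymbol\Theta|/g(n)$, which is summable.

So the expected number of bad rounds is finite. Whether a round is bad is determined at its start, so their expected total length is at most $2B$ times that number. ∎

**Argument 2.** *In a round that is not bad, the only pull that can be inferior is the recorded pull of line 3, and it is made with $\hat C=C_0$.*

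**Proof.** Every other pull follows $M_{\hat C}$. If both arms are probed, then $\hat C=C_0$ and the claim follows.

Suppose that only one arm is probed, say arm 2. Then $M_{\hat C}\equiv2$, $\hat\theta_2=\theta_2$, and no member of $\mathbf A_{\hat C}$ is plausible for arm 1. Since $\theta_1$ is plausible, $\theta_1\notin\mathbf A_{\hat C}$. That is, $\mu_{\theta_1}(x)\le\mu_{\theta_2}(x)$ for all $x$. The round pulls only arm 2, so no pull is inferior. ∎

**Proof of the theorem.** If $C_0$ is implicitly revealing or has no competitors, line 3 makes no probe while $\hat C=C_0$. The two arguments then show that $\mathsf E\{T_{\inf}(t)\}$ is bounded.

Otherwise, assume by symmetry that $M_{C_0}\equiv2$, and take $i=1$. The first $t$ pulls fall within the first $t$ rounds. Mark those rounds $n\le t$ in which $\hat C=C_0$ and line 3 makes a probe. For any $0<s<1$, Lemma C.1 applies with

$$\mathbf A=\mathbf A_{C_0},\qquad h=g(t),\qquad d=d_s:=\min_{\theta\in\mathbf A_{C_0}}\sum_xw_{C_0}(x)D_s(\theta|x).$$

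Together with the two arguments, it gives

$$\mathsf E\{T_{\inf}(t)\}\le\frac{\log g(t)}{d_s}+c_s,$$

where $c_s<\infty$ does not depend on $t$. Divide by $\log t$ and let $t\to\infty$, noting that $\log g(t)\sim\log t$. Finally let $s\downarrow0$, so that $d_s\to V_{C_0}$ by (C.1). ∎
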